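# A short proof of loss optimality for model averaging with the debiased Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

Léonard, Pircalabelu and von Sachs (2025) average debiased Lasso estimators over a grid of penalties and state that Mallows-type weights asymptotically attain the smallest prediction loss. We give a short and elementary proof. The hat matrix of the debiasing step has trace $p$, which bounds the loss from below, and a translation of the response shows that the Lasso selects $o_{\mathbb P}(p)$ variables. With the customary tuning of the Lasso, the proof covers all $p\ge\sqrt n$, hence the whole high-dimensional setting, and all $p$ when the covariance matrix has bounded spectrum. It needs neither a sparse precision matrix nor an entry-wise bound on the design. Two counterexamples show that the statement is false if either the tuning requirement or the restriction on low-dimensional designs is deleted.

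**Keywords:** Asymptotic Optimality, Debiased Lasso, Mallows Criterion, Model Averaging.

## 1 Introduction

Penalized regression produces a whole path of estimators, and the analyst must either pick one or combine several. A combination is called asymptotically optimal if its loss, divided by the loss of the best combination in hindsight, tends to one. Li (1987) proved results of this type for model selection and Hansen (2007) for least squares averaging. The property is not automatic, and Xu and Zhang (2024) discuss least squares settings in which it fails.

For high-dimensional regression, Feng and Liu (2020) proposed averaging along the Lasso path. Léonard, Pircalabelu and von Sachs (2025), henceforth LPS, average instead the debiased Lasso of Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Their Theorem 1, on asymptotic normality, follows quickly from the theory of a single debiased estimator. Their Theorem 2, on optimality of the weights, is our subject. We know of no other proof of it. All references to LPS concern the discussion paper; we have not compared it with the version accepted by *Statistica Sinica*.

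The argument of LPS splits the loss into three terms and bounds these and a remainder through induced matrix norms. It uses Lasso rates in the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms, as well as consistent estimation of the precision matrix. It ends by comparing an upper bound for the remainder with an upper bound for the loss. Controlling their ratio, however, requires a lower bound for the loss.

In this paper we compare both quantities with the single scale $p/n$. A trace identity shows that the loss is at least of this order. Hölder's inequality and a translation of the response show that the remainder is of smaller order. The only statistical inputs are the $\ell_1$ rate of the Lasso and the usual bound on the bias of the debiased Lasso. LPS also use both, and we reprove them for completeness.

Read literally, Theorem 2 of LPS is false, and our statement differs from it in two places. First, we write out the lower bound on the penalties that underlies the Lasso rates quoted by LPS. Second, we impose a condition that holds automatically unless $p<\sqrt n$ and the covariance matrix has unbounded spectrum. We prove that neither requirement can be deleted.

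Several ingredients have precedents. The reduction to a uniformly small remainder is the scheme of Li (1987) and Hansen (2007), and the expansion of the criterion is the first step of LPS. The translation property of the Lasso is part of its known geometry (Tibshirani and Taylor, 2012), and we combine it with Le Cam's two-point comparison. The size of the Lasso support has been studied through upper sparse eigenvalues (Belloni and Chernozhukov, 2013), through Stein's formula (Bellec and Zhang, 2021) and through Gaussian anti-concentration (Celentano et al., 2023). The last approach is the closest in spirit to ours.

Sections 2 and 3 define the model and the estimator. Section 4 contains the theorem and its proof, Section 5 the counterexamples and Section 6 a short discussion. The standard bounds and the counterexamples are verified in the Supplementary Material.

## 2 Framework

We observe
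$$Y=\mathbf X\beta_0+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),$$
where $\sigma>0$ is fixed and $\epsilon$ is independent of the $n\times p$ matrix $\mathbf X$, whose columns are $X_1,\dots,X_p$. The vector $\beta_0$ has $s_0$ non-zero entries. Put $\hat\Sigma=\mathbf X^T\mathbf X/n$ and $r_n=\sqrt{(\log p)/n}$. For matrices, $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_{op}$ is the spectral norm.

The Lasso $\hat\beta_\lambda$ minimizes $\|Y-\mathbf X\beta\|_2^2/n+\lambda\|\beta\|_1$. It is characterized by the Karush–Kuhn–Tucker (KKT) conditions
$$\frac1n\mathbf X^T(Y-\mathbf X\hat\beta_\lambda)=\frac\lambda2\hat z,\qquad \|\hat z\|_\infty\le1,\qquad \hat z_j=\operatorname{sign}(\hat\beta_{\lambda,j})\ \text{ if }\hat\beta_{\lambda,j}\ne0. \tag{1}$$
If $\mathbf X$ has a Lebesgue density then, almost surely, the solution is unique for every response and every $\lambda>0$, and it has at most $\min(n,p)$ non-zero entries (Tibshirani, 2013, Lemmas 2–4).

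The debiased Lasso is
$$\hat\beta^d_\lambda=\hat\beta_\lambda+\frac1n\hat\Omega\mathbf X^T(Y-\mathbf X\hat\beta_\lambda),$$
where $\hat\Omega$ is the node-wise matrix of van de Geer et al. (2014). Given penalties $\nu_j>0$, its $j$th row is $\hat\theta_j^T/\hat\tau_j^2$, with
$$\hat\theta_j=\arg\min_{\theta\in\mathbb R^p:\,\theta_j=1}\Big(\theta^T\hat\Sigma\theta+2\nu_j\sum_{k\ne j}|\theta_k|\Big),\qquad \hat\tau_j^2=\hat\theta_j^T\hat\Sigma\hat\theta_j+\nu_j\sum_{k\ne j}|\hat\theta_{j,k}|.$$
In particular, $\hat\Omega$ is a function of $\mathbf X$ alone.

## 3 Averaging procedure

Fix an integer $M$ and deterministic penalties $\lambda_1,\dots,\lambda_M$, which may depend on $n$. Write $\hat\beta_m$ and $\hat\beta_m^d$ for the estimators with penalty $\lambda_m$, and $\hat s_m$ for the number of non-zero entries of $\hat\beta_m$. For $\mathbf w$ in the simplex $\mathcal W=\{\mathbf w\in[0,1]^M:\sum_mw_m=1\}$, the averaged estimator and its loss are
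$$\hat\beta^{MA}(\mathbf w)=\sum_{m=1}^Mw_m\hat\beta_m^d,\qquad L_n(\mathbf w)=\frac1n\big\|\mathbf X\big(\hat\beta^{MA}(\mathbf w)-\beta_0\big)\big\|_2^2 .$$
Given an estimator $\hat\sigma^2$ of the noise level, LPS take for $\hat{\mathbf w}$ any minimizer over $\mathcal W$ of
$$C_n(\mathbf w)=\frac1n\big\|Y-\mathbf X\hat\beta^{MA}(\mathbf w)\big\|_2^2+\frac{2\hat\sigma^2}n\sum_{m=1}^Mw_m\hat s_m .$$

Let $\Delta_m=\sqrt n(I_p-\hat\Omega\hat\Sigma)(\hat\beta_m-\beta_0)$. Substituting the model into the definition of $\hat\beta_m^d$ gives
$$\sqrt n\big(\hat\beta^{MA}(\mathbf w)-\beta_0\big)=\frac1{\sqrt n}\hat\Omega\mathbf X^T\epsilon+\sum_{m=1}^Mw_m\Delta_m. \tag{2}$$
Consequently,
$$nL_n(\mathbf w)=\|H\epsilon+v(\mathbf w)\|_2^2,\qquad H:=\frac1n\mathbf X\hat\Omega\mathbf X^T,\qquad v(\mathbf w):=\frac1{\sqrt n}\mathbf X\sum_{m=1}^Mw_m\Delta_m. \tag{3}$$

## 4 Theoretical properties

We let $n$ and $p$ tend to infinity. Bounded $p$ is covered in Remark 1.

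**Assumption 0.** *$(\log p)/n\to0$.*

**Assumption 1.** *The rows of $\mathbf X$ are independent $\mathcal N(0,\Sigma)$ vectors, with $1/\Lambda_{\min}(\Sigma)=O(1)$ and $\rho^2:=\max_j\Sigma_{j,j}=O(1)$.*

**Assumption 2.** *$s_0=o(\sqrt n/\log p)$.*

**Assumption T.** *There are constants $A>2\sqrt2$ and $K<\infty$ such that $A\rho\sigma r_n\le\lambda_m\le Kr_n$ for all $m$. Moreover, $\nu_j\asymp r_n$ uniformly in $j$.*

Assumptions 0–2 are those of LPS, without their sparsity condition on $\Sigma^{-1}$. Their Assumption 3, that $\|\mathbf X\|_\infty=O_{\mathbb P}(\sqrt n)$, is not used.

Assumption T is the customary tuning. LPS write only $\lambda_m=O(r_n)$ in their theorems, but their Section 2 recommends a sufficiently large penalty and their proofs apply the Lasso oracle rates at every grid point. In our normalization, Theorem 2.1 of van de Geer et al. (2014) corresponds to the more demanding constant $4\sqrt2$. We use the condition on $\lambda_m$ only to obtain the $\ell_1$ rate below, so the proof applies to any grid for which that rate holds.

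**Proposition 1.** *Under Assumptions 0–2 and T, $(\hat\Omega\hat\Sigma)_{j,j}=1$ for all $j$, and*
$$\max_m\|\hat\beta_m-\beta_0\|_1=O_{\mathbb P}(s_0r_n),\qquad \max_m\|\Delta_m\|_\infty=O_{\mathbb P}\Big(\frac{s_0\log p}{\sqrt n}\Big)=o_{\mathbb P}(1).$$

These bounds are standard, and a proof is included in the Supplementary Material. They already give Theorem 1 of LPS: the first term on the right of (2) is $\mathcal N(0,\sigma^2\hat\Omega\hat\Sigma\hat\Omega^T)$ given $\mathbf X$, and the second has sup norm at most $\max_m\|\Delta_m\|_\infty$. We now turn to the main result.

**Theorem 1.** *Let Assumptions 0–2 and T hold and let $\hat\sigma^2=O_{\mathbb P}(1)$. Suppose that $p\ge\sqrt n$, or that $\Lambda_{\max}(\Sigma)=O(1)$, or more generally that*
$$\min\Big\{\frac{s_0\sqrt{\log p}}p,\ \Lambda_{\max}(\Sigma)\frac{(s_0\log p)^2}n\Big\}\to0. \tag{4}$$
*Then*
$$\frac{L_n(\hat{\mathbf w})}{\inf_{\mathbf w\in\mathcal W}L_n(\mathbf w)}\to1\quad\text{in probability.}$$

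By Assumption 2, the first term in (4) tends to zero when $p\ge\sqrt n$, and the second does when $\Lambda_{\max}(\Sigma)=O(1)$. Every consistent $\hat\sigma^2$ is allowed.

*Proof.* Dividing $Y$, $\beta_0$, $\lambda_m$ and $\hat\sigma$ by $\sigma$, we may take $\sigma=1$. Put $\ell(\mathbf w)=nL_n(\mathbf w)$ and $\ell_*=\inf_{\mathbf w}\ell(\mathbf w)$.

One estimate is used twice. Let $Q$ be an $n\times n$ matrix that depends only on $\mathbf X$ and has $\|Q\|_{op}\le1$. Then $\mathbb E(X_j^TQ\epsilon)^2\le\mathbb E\|X_j\|_2^2\le n\rho^2$, so $\mathbb E\|\mathbf X^TQ\epsilon\|_1\le\rho p\sqrt n$. By Hölder's inequality and Proposition 1,
$$\sup_{\mathbf w}|(Q\epsilon)^Tv(\mathbf w)|\le\frac{\|\mathbf X^TQ\epsilon\|_1}{\sqrt n}\max_m\|\Delta_m\|_\infty=o_{\mathbb P}(p). \tag{5}$$

**Step 1: $p/\ell_*=O_{\mathbb P}(1)$.** Let $H=UDV^T$ be the compact singular value decomposition, with positive singular values $d_1,\dots,d_k$, where $k\le p$. Then
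$$\sum_id_i\ge\operatorname{tr}H=\operatorname{tr}(\hat\Omega\hat\Sigma)=p.$$
Take $Q=UV^T$ and $g=V^T\epsilon$, which is $\mathcal N(0,I_k)$ given $\mathbf X$. The Cauchy–Schwarz inequality, (3) and (5) give
$$\|g\|_2\sqrt{\ell_*}\ \ge\ \inf_{\mathbf w}\,(Q\epsilon)^T\big(H\epsilon+v(\mathbf w)\big)=\sum_id_ig_i^2+o_{\mathbb P}(p). \tag{6}$$
For every $t>0$, Markov's inequality applied to $\exp\{-\sum_id_ig_i^2/(tp)\}$ yields
$$\mathbb P\Big(\sum_id_ig_i^2\le tp\,\Big|\,\mathbf X\Big)\le e\prod_i\Big(1+\frac{2d_i}{tp}\Big)^{-1/2}\le e\Big(1+\frac2t\Big)^{-1/2}\le e\sqrt t .$$
Also $\mathbb P(\|g\|_2^2>p/t)\le t$. Hence (6) gives $\ell_*\ge t^3p/4$ with probability at least $1-e\sqrt t-t-o(1)$, which proves the claim.

**Step 2: if $s_0\sqrt{\log p}=o(p)$, then $\hat s_m=o_{\mathbb P}(p)$.** Fix $m$, condition on $\mathbf X$ and let $t>0$. Suppose that $\hat\beta_{m,j}>0$. Adding $tX_j$ to $Y$ and $t$ to $\hat\beta_{m,j}$ changes neither the residual nor the signs, so (1) still holds. By uniqueness, the Lasso for the response $Y+tX_j$ has $j$th coefficient larger than $t$.

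The total variation distance between the laws of $Y$ and $Y+tX_j$ is $2\Phi(t\|X_j\|_2/2)-1\le t\|X_j\|_2/2$, where $\Phi$ is the standard normal distribution function. Treating negative coefficients in the same way, we obtain
$$\mathbb P(\hat\beta_{m,j}\ne0\mid\mathbf X)\le\mathbb P(|\hat\beta_{m,j}|>t\mid\mathbf X)+t\|X_j\|_2 .$$
At most $s_0+\|\hat\beta_m-\beta_0\|_1/t$ coefficients exceed $t$ in absolute value. Take $t=\eta/(\rho\sqrt n)$ for a fixed $\eta>0$, and average over $j$ and $\mathbf X$:
$$\frac{\mathbb E\hat s_m}p\le\mathbb E\min\Big\{1,\ \frac{s_0}p+\frac{\rho\sqrt n\,\|\hat\beta_m-\beta_0\|_1}{\eta p}\Big\}+\eta .$$
By Proposition 1, the minimum is $O_{\mathbb P}(s_0\sqrt{\log p}/p)=o_{\mathbb P}(1)$. It is bounded, so its expectation tends to zero. As $\eta$ is arbitrary, $\mathbb E\hat s_m=o(p)$.

**Step 3: conclusion.** Passing to subsequences, we may assume that $s_0\sqrt{\log p}/p$ either tends to zero or stays bounded away from zero.

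In the first case, which includes $p\ge\sqrt n$, expand $\|\epsilon-H\epsilon-v(\mathbf w)\|_2^2$ to get
$$nC_n(\mathbf w)=\big(\|\epsilon\|_2^2-2\epsilon^TH\epsilon\big)+\ell(\mathbf w)+R(\mathbf w),\qquad R(\mathbf w)=2\hat\sigma^2\sum_mw_m\hat s_m-2\epsilon^Tv(\mathbf w).$$
The term in parentheses does not depend on $\mathbf w$. By Step 2 and by (5) with $Q=I_n$,
$$0\le\ell(\hat{\mathbf w})-\ell_*\le2\sup_{\mathbf w}|R(\mathbf w)|=o_{\mathbb P}(p).$$
Dividing by $\ell_*$ and using Step 1 gives the result.

In the second case, Assumption 2 gives $p=o(\sqrt n)$, so
$$\mathbb E\|\hat\Sigma-\Sigma\|_{op}^2\le\sum_{j,k}\operatorname{Var}(\hat\Sigma_{j,k})\le2\rho^4p^2/n\to0.$$
The second term in (4) must tend to zero, and Proposition 1 yields
$$\sup_{\mathbf w}\|v(\mathbf w)\|_2^2\le p\,\Lambda_{\max}(\hat\Sigma)\max_m\|\Delta_m\|_\infty^2=o_{\mathbb P}(p).$$
By (3) and the triangle inequality, $\sqrt{\ell(\hat{\mathbf w})}\le\sqrt{\ell_*}+o_{\mathbb P}(\sqrt p)$. Step 1 again gives the result. □

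**Remark 1.** The conclusion also holds if $p\ge2$ is bounded. Then $\hat\Sigma^{-1}=O_{\mathbb P}(1)$, and (1) gives $\hat\beta_m-\beta_0=O_{\mathbb P}(n^{-1/2})$. The node-wise part of the proof of Proposition 1 does not use $p\to\infty$, so $\Delta_m=o_{\mathbb P}(1)$ and $\sup_{\mathbf w}\|v(\mathbf w)\|_2=o_{\mathbb P}(1)$. Step 1 and the final triangle inequality apply unchanged.

**Remark 2.** If $p/n\to\infty$, Step 2 can be replaced by the bound $\hat s_m\le n$.

## 5 Counterexamples

The next result shows that no proof can cover the literal wording of Theorem 2 of LPS.

**Proposition 2.** *There are two sequences of models with $M=2$ and $\hat\sigma=\sigma=1$ that satisfy Assumptions 0–3 of LPS, $\lambda_m=O(r_n)$ and $\nu_j\asymp r_n$, and for which*
$$\frac{L_n(\hat{\mathbf w})}{\inf_{\mathbf w\in\mathcal W}L_n(\mathbf w)}\to2\quad\text{in probability.}$$

1. *In the first, $p=2n$ and $\Sigma=I_p$, so (4) holds, but $\lambda_1$ violates the lower bound in Assumption T.*
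2. *In the second, Assumption T holds with $A$ as large as we wish, but $n\asymp p^3(\log p)^2$, $s_0=p$ and $\Lambda_{\max}(\Sigma)\asymp p$, so (4) fails.*

In both examples, the penalty in $C_n$ moves weight towards the sparser Lasso, although its debiased version has the larger loss. The calculations are in the Supplementary Material. We do not claim that (4) or the constant $2\sqrt2$ is necessary for each individual sequence of models.

## 6 Conclusion

Loss optimality follows from two facts: every weight vector has a loss of order at least $p/n$, and in high dimensions the criterion equals the loss up to a constant and an error $o_{\mathbb P}(p/n)$. The lower bound also clarifies what optimality means here. When $p\ge n$, even the best average of these debiased estimators has a loss bounded away from zero in probability. This agrees with Table 2 of LPS, where the ordinary Lasso has a much smaller loss than the best debiased average.

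## 7 Supplementary material

### Proofs

*Proof of Proposition 1.* The argument follows Bühlmann and van de Geer (2011, Chap. 6) and van de Geer et al. (2014). For debiasing without a sparse precision matrix, see also Javanmard and Montanari (2014) and van de Geer (2019).

Theorem 1 of Raskutti et al. (2010) states that, for independent $\mathcal N(0,\Sigma)$ rows and universal constants $c,c'>0$, with probability at least $1-c'e^{-cn}$,
$$\|\mathbf Xh\|_2/\sqrt n\ge\tfrac14\|\Sigma^{1/2}h\|_2-9\rho r_n\|h\|_1\quad\text{for all }h\in\mathbb R^p.$$
We work on this event. By Assumption 1, there is a constant $C$ such that
$$\|h\|_2\le C\big(\|\mathbf Xh\|_2/\sqrt n+r_n\|h\|_1\big)\quad\text{for all }h. \tag{7}$$

The node-wise KKT conditions give $|(\hat\Sigma\hat\theta_j)_k|\le\nu_j$ for $k\ne j$, with $(\hat\Sigma\hat\theta_j)_k=-\nu_j\operatorname{sign}(\hat\theta_{j,k})$ when $\hat\theta_{j,k}\ne0$. Multiplying by $\hat\theta_{j,k}$ and summing shows that $(\hat\Sigma\hat\theta_j)_j=\hat\tau_j^2$. Thus $(\hat\Omega\hat\Sigma)_{j,j}=1$ almost surely. Taking $h=\hat\theta_j$ in (7) gives
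$$1\le C(\hat\tau_j+r_n+r_n\hat\tau_j^2/\nu_j).$$
Hence $\min_j\hat\tau_j$ is bounded away from zero, and $\|I_p-\hat\Omega\hat\Sigma\|_\infty\le\max_j\nu_j/\hat\tau_j^2=O_{\mathbb P}(r_n)$.

Union bounds for chi-square and Gaussian tails give $\max_j\hat\Sigma_{j,j}\le\rho^2(1+o_{\mathbb P}(1))$ and then $\|\mathbf X^T\epsilon\|_\infty/n\le(\sqrt2+o_{\mathbb P}(1))\rho\sigma r_n$. Since $A>2\sqrt2$, there is a fixed $\eta>0$ such that $2\|\mathbf X^T\epsilon\|_\infty/n\le(1-\eta)\min_m\lambda_m$ with probability tending to one. On this event, put $h=\hat\beta_m-\beta_0$ and $q=\|\mathbf Xh\|_2/\sqrt n$. Comparing the Lasso objective at $\hat\beta_m$ and $\beta_0$, and then using (7), we get
$$q^2+\eta\lambda_m\|h\|_1\le2\lambda_m\sqrt{s_0}\,\|h\|_2\le q^2+C^2\lambda_m^2s_0+2C\sqrt{s_0}\,r_n\lambda_m\|h\|_1 .$$
As $\sqrt{s_0}\,r_n\to0$, this gives $\|h\|_1\le2C^2s_0\lambda_m/\eta$ for large $n$. Finally, $\|\Delta_m\|_\infty\le\sqrt n\,\|I_p-\hat\Omega\hat\Sigma\|_\infty\|h\|_1$. □

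*Proof of Proposition 2.* In both examples, let $b=Br_n$ for a large constant $B$, and set $\nu_j=b$ and $\lambda_2=4b$. Write $\mathbf w=(1-x,x)^T$. Vector remainders are measured in the Euclidean norm.

Consider $n$ independent copies of a product of two centered Gaussian variables with variances at most $5$. By Bernstein's inequality (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1), their average deviates from its mean by more than $t\in(0,1]$ with probability at most $2e^{-cnt^2}$. For large $B$, any $O(p^2)$ prescribed averages of this kind are therefore all within $b/2$ of their means, with probability tending to one. We work on such events below.

LPS additionally require $\|\mathbf X\|_\infty=O_{\mathbb P}(\sqrt n)$ and $o(n/\log p)$ non-zero entries in each row of $\Sigma^{-1}$. The first holds because $\|\mathbf X\|_\infty^2\le n\max_j\hat\Sigma_{j,j}$. The second holds because $\Sigma=I_p$ in the first example and $p=o(n/\log p)$ in the second.

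**1.** Let $p=2n$, $\Sigma=I_p$ and $\beta_0=0$. The KKT conditions give $\hat\beta_2=0$ and $\hat\Omega=\operatorname{diag}(1/\hat\Sigma_{j,j})$. Hence $\hat s_2=0$ and $\mathbf X\hat\beta_2^d=H\epsilon$.

For fixed $n$, the matrix $\mathbf X$ almost surely has rank $n$. Therefore $\mathbf X\hat\beta_\lambda\to Y=\epsilon$ as $\lambda\downarrow0$, and so also $\mathbf X\hat\beta^d_\lambda\to\epsilon$. Almost surely, $Y$ lies in none of the finitely many spans of $n-1$ columns, so $\hat\beta_\lambda$ has exactly $n$ non-zero entries for small $\lambda$. We can thus choose a deterministic $\lambda_1\in(0,r_n]$ such that, with probability at least $1-1/n$, both $\hat s_1=n$ and $\|\mathbf X\hat\beta_1^d-\epsilon\|_2\le1$.

Let $G=\mathbf X\mathbf X^T/n$. We have $\|G\|_{op}=O_{\mathbb P}(1)$ (Vershynin, 2018, Theorem 4.4.5), so $\|H-G\|_{op}=o_{\mathbb P}(1)$. The law of large numbers gives $G_{1,1}\to2$ and, after conditioning on the first row of $\mathbf X$, $\sum_{k\ge2}G_{k,1}^2\to2$ in probability. Since $G$ is rotation invariant and independent of $\epsilon$,
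$$\epsilon^T(H-I_n)\epsilon/n\to1,\qquad\|(H-I_n)\epsilon\|_2^2/n\to3 .$$
It follows that, in probability and uniformly in $x\in[0,1]$,
$$L_n(\mathbf w)\to1+2x+3x^2,\qquad C_n(\mathbf w)\to3x^2+2(1-x).$$
The second limit has the unique minimizer $x=1/3$, where the first equals $2$. The minimum of the first is $1$.

**2.** Let $p$ be a multiple of $3$, chosen so that
$$nb^4p^3=B^4p^3(\log p)^2/n\to81/8 .$$
Then $b^2p^3\to0$. Set $(a_j,z_j)=(1,1)$ for $j\le2p/3$ and $(a_j,z_j)=(2,-1)$ otherwise, and take
$$\Sigma=I_p+aa^T,\qquad\beta_0=bz,\qquad\lambda_1=b .$$
With $\mathbf 1$ the vector of ones, we have $\Sigma z=z$, $\mathbf 1^Tz=p/3$, $\mathbf 1^Ta=4p/3$ and $\|a\|_2^2=2p$. Since $\Lambda_{\min}(\Sigma)=1$, $\rho^2=5$ and $s_0\log p/\sqrt n\asymp p^{-1/2}$, Assumptions 0–2 and T hold. Moreover, $\|\hat\Sigma-\Sigma\|_{op}\le pb/2\to0$, so $\Lambda_{\min}(\hat\Sigma)\ge1/2$ and $\|\mathbf X\|_{op}=O(\sqrt{np})$.

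*The node-wise matrix.* Let $\Omega=\Sigma^{-1}=I_p-aa^T/(1+2p)$, and let $\theta_j^0$ be its $j$th column divided by $\Omega_{j,j}$. For $k\ne j$, we have $\theta^0_{j,k}\le-1/(2p)$ and $(\Sigma\theta_j^0)_k=0$. By Bernstein's inequality we may assume that $\|(\hat\Sigma-\Sigma)\theta_j^0\|_\infty\le b/2$ for all $j$.

The vector $h=\hat\theta_j-\theta_j^0$ has $h_j=0$, so the KKT conditions give $h^T\hat\Sigma h\le(3b/2)\|h\|_1$. Hence $\|h\|_2\le3b\sqrt p=o(1/p)$. All $\hat\theta_{j,k}$ with $k\ne j$ are therefore negative, which forces $(\hat\Sigma\hat\theta_j)_k=b$. Also, uniformly in $j$,
$$\hat\tau_j^2=(\hat\Sigma\hat\theta_j)_j=1/\Omega_{j,j}+O(b+\|h\|_1)=1+o(1).$$
Every off-diagonal entry of $\hat\Omega\hat\Sigma$ is thus $b(1+o(1))$, uniformly, and
$$\|I_p-\hat\Omega\hat\Sigma+b\mathbf 1\mathbf 1^T\|_{op}=o_{\mathbb P}(bp). \tag{8}$$

*The two Lasso estimators.* The vector $\mathbf X^TY/n$ has mean $bz$, so its sup norm is at most $3b/2<\lambda_2/2$. Hence $\hat\beta_2=0$.

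For $\hat\beta_1$, put $h=\hat\beta_1-bz/2$ and $\xi=\mathbf X^T(Y-b\mathbf Xz/2)/n-bz/2$. The vector $\xi$ is centered and $\mathbb E\|\xi\|_2^2=O(p/n)$. By (1), $\hat\Sigma h=\xi+(b/2)(z-\hat z)$. Monotonicity of the subdifferential of the $\ell_1$ norm gives $h^T(z-\hat z)\le0$, and so
$$\|h\|_2\le2\|\xi\|_2=o_{\mathbb P}(b\sqrt p).$$
Each zero entry of $\hat\beta_1$ contributes $b^2/4$ to $\|h\|_2^2$. Therefore $\hat s_1=p-o_{\mathbb P}(p)$.

*The loss and the criterion.* Let $\tilde\beta$ be the least squares estimator and $P$ the projection onto the column space of $\mathbf X$. Then $\tilde\beta-\beta_0=O_{\mathbb P}(\sqrt{p/n})=o_{\mathbb P}(b\sqrt p)$. For $m=1,2$, we have
$$\hat\beta_m^d=\tilde\beta+(I_p-\hat\Omega\hat\Sigma)(\hat\beta_m-\tilde\beta),\qquad\hat\beta_m-\tilde\beta=-\frac m2bz+o_{\mathbb P}(b\sqrt p).$$
Put $u=(b^2p/6)\mathbf X\mathbf 1$. Using (8) and $\sqrt n\,b^2p^2=O(\sqrt p)$, we obtain, uniformly in $x$,
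$$\mathbf X\big(\hat\beta^{MA}(\mathbf w)-\beta_0\big)=P\epsilon+(1+x)u+o_{\mathbb P}(\sqrt p).$$
Here $\|P\epsilon\|_2^2/p\to1$ and $\|u\|_2^2/p=(4/81)nb^4p^3(1+o_{\mathbb P}(1))\to1/2$. Since $u$ depends only on $\mathbf X$, we also have $u^TP\epsilon=O_{\mathbb P}(\sqrt p)$. Thus, in probability and uniformly in $x\in[0,1]$,
$$\frac{nL_n(\mathbf w)}p\to1+\frac{(1+x)^2}2,$$
$$\frac{nC_n(\mathbf w)-\|(I_n-P)\epsilon\|_2^2}p\to\frac{(1+x)^2}2+2(1-x)=2+\frac{(1-x)^2}2 .$$
The second limit has the unique minimizer $x=1$, where the first equals $3$. The minimum of the first is $3/2$. □
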